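# Bumpless finite-time control of asynchronously switched systems: three regimes for the optimal slew rate under dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the input of a switched linear plant must change if output feedback is to keep the state within a given bound on a finite horizon. All causal controllers are allowed. The plant is arbitrary, except that an energy-bounded disturbance must enter the measurements with full row rank. Apart from at most three critical values of the bound, only four things can happen as the dwell time $h$ tends to zero: the least slew rate stays bounded, it has exact order $h^{-1}$, it has exact order $h^{-2}$, or the bound cannot be met. These orders are attained with a known mode-detection delay up to a small multiple of $h$. The same holds under average dwell time, except in the third regime. There, for delays up to a small multiple of $h^2$, the order lies between $h^{-2}$ and $h^{-3}$, and both ends occur. If the sensor and disturbance matrices do not switch, a delay of at least $h$ removes the $h^{-1}$ regime. For such plants, under arbitrary switching with bounded inputs, tolerating some positive delay costs exactly as much as having a finite slew rate.

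**Keywords:** Bumpless transfer; Finite-time boundedness; Asynchronous switching; Output feedback; Fundamental limitations

## 1. Introduction

A switched plant is usually controlled by changing the feedback law together with the mode. Each change can make the input jump, and bumpless transfer aims to remove these jumps. The subject goes back to the conditioning technique of Hanus et al. [2]. For a fixed plant, suitable realizations of the controllers preserve stability under switching [3] and reduce bumps [4]. When the plant itself switches, the controller also learns the new mode late. Zhang and Gao [5] treated this asynchrony with average dwell time (ADT) [6].

Liu, Wu, Du and Fei [1] combined these issues with finite-time boundedness [7]. They place a first-order filter after a dynamic output feedback controller, note that its lag harms the transient, and propose sufficient matrix inequalities for a prescribed state bound. Their work raises a question that sufficient conditions cannot answer. For a given plant, state bound and dwell time, how smooth can the input be, and how late can the mode information arrive?

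Some related limitations are known. Blanchini, Miani and Savorgnan [8] compared the stabilizability of switched plants with that of their convexifications. For discrete-time state feedback, memory adds no stabilizing power, with or without knowledge of the current mode [9]. Berger and Jungers [10] used fast switching in $\dot x=\pm u$ to defeat any finite set of inputs. This averaging mechanism is the closest precursor of our lower bounds. For a single plant, Seidman [11] found the exact growth of the control energy as the available time shrinks. To our knowledge, the order of the slew rate needed by a general switched plant has not been determined.

We work on a finite horizon, with a full-row-rank disturbance term in the measurements. The contributions are as follows.

1. Every plant has three thresholds $\rho_2\le\rho_1\le\rho_0$ for the state bound. As the dwell time $h$ tends to zero, the least slew rate is bounded above $\rho_0$, of order $h^{-1}$ between $\rho_1$ and $\rho_0$, and of order $h^{-2}$ between $\rho_2$ and $\rho_1$. Bounds below $\rho_2$ cannot be met.
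2. The lower bounds cover nonlinear controllers with unlimited memory. The matching upper bounds tolerate a known delay up to a small multiple of $h$. In the $h^{-1}$ regime, a first-order filter as in [1], driven by a suitable command, is optimal in order.
3. Under ADT only the third regime changes. For delays up to a small multiple of $h^2$, its order lies between $h^{-2}$ and $h^{-3}$, and both ends are attained.
4. If the sensor and disturbance matrices do not switch and the delay is at least $h$, every bound below $\rho_0$ requires a slew rate of order at least $h^{-2}$.

The proofs run an unknown controller on rearranged data and turn it into a better one. They use purified outputs [12]. They are related in spirit to sum-up rounding [13] and to control with a guide in differential games [14].

Section 2 formulates the problem, and Section 3 develops the rearrangement estimates. Section 4 states the main results, which are proved in the appendices. Section 5 gives an example and Section 6 concludes.

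**Notation.** $|\cdot|$ is the Euclidean norm and $\|\cdot\|_p$ is the $L^p$ norm. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Lb$, where $L$ depends only on the plant, the horizon $T$ and the chatter bound $N_0$. Inputs, outputs and disturbances are zero at negative times.

## 2. Problem Formulation and Preliminaries

On $[0,T]$, consider

$$
\dot x=A_\sigma x+B_\sigma u+D_\sigma\omega,\qquad y=C_\sigma x+E_\sigma\omega,\qquad x(0)=x_0. \tag{1}
$$

The signal $\sigma$ takes values in $\{1,\dots,S\}$, is right-continuous and has finitely many switches. The set of all such signals is $\Sigma$. The following assumption is in force throughout.

**Assumption 1.** Every $E_i$ has full row rank.

No controllability or observability is required. We may suppose that $\bigcap_i\ker B_i=\{0\}$. Indeed, projecting this subspace out of $u$ leaves the state unchanged and increases neither $|u|$ nor $|\dot u|$.

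**Definition 1** ([6]). For $h>0$ and an integer $N_0\ge1$, the class $\Sigma(h,N_0)$ consists of the signals with at most $N_0+(t-s)/h$ switches in every interval $(s,t)$. In particular, $\Sigma(h,1)$ is the dwell-time class, in which consecutive switches are at least $h$ apart.

Finite-time boundedness asks that $x_0^TQx_0\le c_1$ and $\|\omega\|_2^2\le d$ imply $x^TQx\le c_2$ on $[0,T]$. For $c_1,d>0$ we rescale to $Q=I$ and $c_1=d=1$, and write $\rho^2$ for the rescaled $c_2$. A pair $(x_0,\omega)$ is then *admissible* if $|x_0|\le1$ and $\|\omega\|_2\le1$.

Write $x=f+z$, where $f$ is the response to $(x_0,\omega)$ with $u=0$, and $z=z[\sigma,u]$ solves $\dot z=A_\sigma z+B_\sigma u$, $z(0)=0$. The purified output

$$\eta=y-C_\sigma z=C_\sigma f+E_\sigma\omega$$

does not depend on $u$.

**Definition 2.** A *controller with delay* $\tau\ge0$ is a Borel map $\mathcal K:\Sigma\times L^2\to L^1$, $(\sigma,y)\mapsto u$, with two properties.

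- The input on $[0,t]$ depends only on $y$ on $[0,t]$, on $\sigma(0)$, and on $\sigma$ on $[0,t-\tau)$.
- For all $\sigma$, $\eta\in L^2$ and $t\le T$, the loop equation $u=\mathcal K(\sigma,\eta+C_\sigma z[\sigma,u])$ has exactly one solution on $[0,t]$.

The delay is constant and known. The filtered controllers of [1] are a special case.

**Definition 3.** A *policy* is a Borel map $\Pi:\Sigma\times L^2\to L^1$, $(\sigma,\eta)\mapsto u$, such that $u$ on $[0,t]$ depends only on $(\sigma,\eta)$ on $[0,t)$. It has *lag* $\delta$ if $[0,t)$ can be replaced by $[0,t-\delta)$.

**Lemma 1.** Every controller induces a policy. Every policy with lag $\delta>0$ is induced by a controller with delay $\tau$, for each $\tau\le\delta$.

*Proof.* The solution of the loop equation is causal by uniqueness. It is Borel because its graph is Borel [15, Theorem 14.12]. Conversely, define $\mathcal K(\sigma,y)$ by solving $u=\Pi(\sigma,y-C_\sigma z[\sigma,u])$ in steps of length $\delta$. The loop equation then reads $u=\Pi(\sigma,\eta)$. ∎

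**Definition 4.** A policy or controller *achieves* $\rho$ on a class of signals if $|x(t)|\le\rho$ on $[0,T]$ for all signals in the class and all admissible pairs. It has *amplitude* $U$ if all the resulting inputs satisfy $|u|\le U$. It has *slew rate* $R$ if they are all $R$-Lipschitz.

Our object of study is

$$
R^*=\inf\{R:\ \text{a controller with delay }\tau\text{ achieves }\rho\text{ on }\Sigma(h,N_0)\text{ with slew rate }R\},
$$

with $\inf\emptyset=\infty$. The thresholds are

$$
\begin{aligned}
\rho_0&=\inf\{\rho:\ \text{a policy achieves }\rho\text{ on }\Sigma\text{ with finite slew rate}\},\\
\rho_1&=\inf\{\rho:\ \text{a policy achieves }\rho\text{ on }\Sigma\text{ with finite amplitude}\},\\
\rho_2&=\sup_{h>0}\ \inf\{\rho:\ \text{a policy achieves }\rho\text{ on }\Sigma(h,1)\}.
\end{aligned}
$$

They depend only on the plant and $T$. Let $\bar\rho$ be the least bound achieved on $\Sigma$ by $u=0$. Then $\rho_2\le\rho_1\le\rho_0\le\bar\rho$, where the middle inequality follows from Lemma 4 below. It therefore suffices to consider policies achieving a bound $\rho\le\bar\rho+1$, and we do so throughout. For these policies $|z|\lesssim1$.

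We use Gronwall's inequality in the following form: if $v(t)=\int_0^tFv+O(\varepsilon)$ with $|F|\lesssim1$, then $|v|\lesssim\varepsilon$. In particular,

$$
\|z[\sigma,u]-z[\sigma,u']\|_\infty\lesssim\sup_{t\le T}\Big|\int_0^tB_\sigma(u-u')\Big|. \tag{2}
$$

## 3. Finite-time boundedness analysis

We will feed a policy with data that the plant did not produce. The first lemma shows that small inconsistencies in these data are harmless.

Call $(\sigma,\eta)$ on $[0,T']$ *$\varepsilon$-consistent with witness $g$* if $g$ is continuous and, for some admissible $(x_0,\omega)$,

$$
\sup_{t\le T'}\Big|g(t)-x_0-\int_0^t(A_\sigma g+D_\sigma\omega)\Big|\le\varepsilon,\qquad
\|\eta-C_\sigma g-E_\sigma\omega\|_{L^2(0,T')}\le\varepsilon. \tag{3}
$$

Such data are extended to $[0,T]$ by holding the last mode and setting $\eta=0$.

**Lemma 2.** There is a constant $L_0\lesssim1$ with the following property. Let $\Pi$ achieve $\rho$ on a class containing $\sigma$, let (3) hold, and put $\lambda=1+L_0\varepsilon$. Then $u=\lambda\Pi(\sigma,\eta/\lambda)$ satisfies

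$$|g+z[\sigma,u]|\le\rho+O(\varepsilon)\quad\text{on }[0,T'].$$

On $[0,T']$, $u$ also obeys any amplitude or slew bound of $\Pi$, multiplied by $\lambda$.

*Proof.* Put $r=\eta-C_\sigma g-E_\sigma\omega$, and let $E_i^+$ be a right inverse of $E_i$. Solve

$$
\dot f=A_\sigma f+D_\sigma\omega',\qquad f(0)=x_0,\qquad \omega'=\omega+E_\sigma^+\big(r+C_\sigma(g-f)\big).
$$

Then $C_\sigma f+E_\sigma\omega'=\eta$, and

$$f-g=\int_0^t(A_\sigma-D_\sigma E_\sigma^+C_\sigma)(f-g)+O(\varepsilon).$$

Hence $|f-g|\lesssim\varepsilon$ and $\|\omega'\|_2\le1+L_0\varepsilon$. The pair $(x_0,\omega')/\lambda$ is admissible and has purified output $\eta/\lambda$ on $[0,T']$. Apply the guarantees of $\Pi$ to this pair and multiply by $\lambda$. ∎

**Lemma 3.** Let $\varphi:[0,T')\to[0,T]$, with $T'\le T$, be injective and piecewise a translation. Suppose that $\varphi(s)\le s+\varepsilon$ and $\int_0^{T'}|\varphi(s)-s|\,ds\le\varepsilon$. Then, for $t\le T'$,

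$$
\Big|\int_0^t(F\circ\varphi-F)\Big|\le\min\{2\varepsilon\|F\|_\infty,\ \sqrt{2\varepsilon}\,\|F\|_2\}. \tag{4}
$$

If $f$ and $\eta$ come from $\sigma$ and an admissible pair, then $(\sigma\circ\varphi,\eta\circ\varphi)$ is $O(\sqrt\varepsilon)$-consistent with witness $f$.

*Proof.* The set $\varphi([0,t))$ has measure $t$ and lies in $[0,t+\varepsilon)$. Its symmetric difference with $[0,t)$ therefore has measure at most $2\varepsilon$, which gives (4).

Since $\|\dot f\|_2\lesssim1$, we have $|f(s)-f(s')|^2\lesssim|s-s'|$. Thus $\|f\circ\varphi-f\|_2\lesssim\sqrt\varepsilon$. With the admissible pair $(x_0,\omega\circ\varphi)$, the two residuals in (3) are

$$
\int_0^t(\dot f-\dot f\circ\varphi)+\int_0^tA_{\sigma\circ\varphi}(f\circ\varphi-f)
\qquad\text{and}\qquad C_{\sigma\circ\varphi}(f\circ\varphi-f).
$$

Both are $O(\sqrt\varepsilon)$ in the required norms. ∎

A bound on the slew rate also bounds the amplitude.

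**Lemma 4.** Let $h\le T/4$. A policy that achieves $\rho$ on $\Sigma(h,1)$ with slew rate $R$ has amplitude $O(1+\sqrt R+hR)$.

*Proof.* Put $\delta=\min\{T/4,R^{-1/2}\}$. Fix a trajectory, a time $0<t\le T-h-\delta$ and a mode $j$. Change $\sigma$ from time $t$ on by holding $\sigma(t^-)$ until $t+h$ and using mode $j$ afterwards. The new signal is in $\Sigma(h,1)$, and its input $u'$ agrees with $u$ on $[0,t]$.

Since $z$ is bounded, $|\int_{t+h}^{t+h+\delta}B_ju'|\lesssim1$. Therefore

$$|B_ju(t)|\lesssim\delta^{-1}+R(h+\delta)\lesssim1+\sqrt R+hR.$$

This holds for all $j$, so it bounds $|u(t)|$. The Lipschitz property extends the bound to $[0,T]$. ∎

The next lemma converts a policy for one dwell time into a policy for arbitrary switching. It does so by sorting the data by mode.

**Lemma 5.** Let $h$ be smaller than a constant depending on the plant and $T$. Let $\Pi$ achieve $\rho$ on $\Sigma(h,1)$ with amplitude $U\ge1$.

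(a) Some policy achieves $\rho+O(\sqrt h+hU)$ on $\Sigma$ with amplitude $2U$. Its input starts at zero and is piecewise constant. It jumps only at switches of $\sigma$ and at no more than $T/h$ other times.

(b) If $\Pi$ also has slew rate $R$, some policy with lag $h$ and finite slew rate achieves $\rho+O(\sqrt h+hU+hR)$ on $\Sigma$.

*Proof.* Fix $\sigma\in\Sigma$ and an admissible pair.

*Sorting.* For each mode $i$, cut the set $\{\sigma=i\}$ into consecutive *batches* of measure $h$. The last batch may be incomplete. List the complete batches of all modes as $I_1,\dots,I_N$, in the order of their completion times $s_1<\dots<s_N$.

At any time each mode has at most one incomplete batch. The number $n(t)$ of batches completed by time $t$ thus satisfies

$$t-Sh<n(t)h\le t. \tag{5}$$

Put $T'=Nh>T-Sh$. Let $\varphi$ map the slot $J_k=[(k-1)h,kh)$ onto $I_k$, preserving order and measure. For $s\in J_k$, (5) gives $0<s_k-s<(S+1)h$. Hence

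$$\varphi(s)<s+(S+1)h,\qquad |\varphi(s)-s|\le(S+1)h+\operatorname{diam}I_k .$$

Batches of one mode do not interleave, so $\sum_k\operatorname{diam}I_k\le ST$. It follows that $\int|\varphi(s)-s|\,ds\le(2S+1)Th$, and Lemma 3 applies with $\varepsilon=O(h)$.

The sorted signal $\tilde\sigma=\sigma\circ\varphi$ belongs to $\Sigma(h,1)$. With $\lambda\le2$ from Lemma 2, put

$$\tilde u=\lambda\Pi\big(\tilde\sigma,(\eta\circ\varphi)/\lambda\big),\qquad\tilde z=z[\tilde\sigma,\tilde u].$$

On $[0,T']$ we have $|f+\tilde z|\le\rho+O(\sqrt h)$ and $|\tilde u|\le2U$. In particular, $\tilde z$ is bounded and $O(U)$-Lipschitz. Extend it by its final value to $[0,T]$.

*Comparison.* Suppose an input $u$ satisfies $|u|\le2U$ and

$$\Big|\int_0^t(B_\sigma u-B_{\tilde\sigma}\tilde u)\Big|\le\Delta\qquad(t\le T'). \tag{6}$$

By (4),

$$
\int_0^t(A_\sigma-A_{\tilde\sigma})\tilde z=\int_0^t\big(A_\sigma\tilde z-(A_\sigma\tilde z)\circ\varphi\big)+\int_0^tA_{\tilde\sigma}(\tilde z\circ\varphi-\tilde z)=O(hU).
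$$

Since $T-T'\lesssim h$, Gronwall's inequality gives $|z[\sigma,u]-\tilde z|\lesssim\Delta+hU$ on $[0,T]$. Also, $f$ varies by $O(\sqrt h)$ on $[T',T]$. Thus $|x|\le\rho+O(\sqrt h+hU+\Delta)$.

*Part (a).* Apply zero during the first batch of each mode. During the batch of the same mode that follows $I_k$, apply the mean of $\tilde u$ over $J_k$. This mean is known at time $s_k$, so the rule is causal. The input jumps only at switches and at the times $s_k$.

By time $t$, the integral $\int_{J_k}B_{\tilde\sigma}\tilde u$ has been reproduced exactly for every $k\le n(t)$, except for the latest complete batch of each mode. Together with (5), this gives (6) with $\Delta\lesssim hU$.

*Part (b).* Put $\ell=(S+2)h$. Set $u=0$ on $[0,\ell]$ and

$$u(t)=\min\{1,(t-\ell)/h\}\,\tilde u(t-\ell)\qquad(t>\ell).$$

The sorted data before time $s$ are known by real time $s+(S+1)h$, so this policy has lag $h$. Its slew rate is at most $2R+2U/h$. Outside a set of measure at most $\ell+h$,

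$$|u(\varphi(s))-\tilde u(s)|\le2R\big(|\varphi(s)-s|+\ell\big).$$

Integrating, and applying (4) to $F=B_\sigma u$, gives (6) with $\Delta\lesssim hU+hR$. ∎

## 4. Optimal slew rate and tolerable delay

**Theorem 1.** Let Assumption 1 hold. Fix $N_0\ge1$ and $\rho\notin\{\rho_0,\rho_1,\rho_2\}$. There are positive constants $\kappa,L,\theta,h_0$, depending only on the plant, $T$, $N_0$ and $\rho$, such that the following holds for $0<h\le h_0$.

| | State bound | Chatter bound | Delay | Least slew rate |
|---|---|---|---|---|
| (i) | $\rho>\rho_0$ | any | $\tau\le\theta$ | $R^*\le L$ |
| (ii) | $\rho_1<\rho<\rho_0$ | any | $\tau\le\theta h$ | $\kappa h^{-1}\le R^*\le Lh^{-1}$ |
| (iii) | $\rho_2<\rho<\rho_1$ | $N_0=1$ | $\tau\le\theta h$ | $\kappa h^{-2}\le R^*\le Lh^{-2}$ |
| (iii′) | $\rho_2<\rho<\rho_1$ | $N_0\ge2$ | $\tau\le\theta h^2$ | $\kappa h^{-2}\le R^*\le Lh^{-3}$ |
| (iv) | $\rho<\rho_2$ | any | any | $R^*=\infty$ |

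The lower bounds hold for every $\tau\ge0$. In (i), one controller works on all of $\Sigma$. In (ii), the upper bound is attained by passing a command, bounded independently of $h$, through a first-order filter with bandwidth $K_f=1/(\theta h)$.

*Proof.* See Appendix A. ∎

Thus, under dwell time and away from the thresholds, no plant has an optimal slew rate of order $\log(1/h)$, $h^{-1/2}$, $h^{-3/2}$ or $h^{-3}$.

The next theorem concerns longer delays. The controller still receives $y$ immediately, and only the mode information is late.

**Theorem 2.** Let Assumption 1 hold, and let $C_i$, $D_i$ and $E_i$ be independent of $i$.

(a) For $\rho<\rho_0$ there are $\kappa,h_0>0$ with the following property. If $h\le h_0$ and a controller with delay $\tau\ge h$ achieves $\rho$ on $\Sigma(h,1)$, then its amplitude is at least $\kappa h^{-1}$ and its slew rate is at least $\kappa h^{-2}$.

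(b) The infimum of the bounds achieved on $\Sigma$ by controllers with finite amplitude and some positive delay equals $\rho_0$.

*Proof.* See Appendix B. ∎

For these plants in regime (ii), the largest delay compatible with the optimal order of slew rate lies between $\theta h$ and $h$. Part (b) shows that asynchronous switching and bumpless transfer, which [1] imposes as two requirements, lead to the same limit $\rho_0$ under arbitrary switching. By Theorem 1(i), imposing both costs no more than imposing either.

The following tests help to locate the thresholds.

**Proposition 1.** Let $\alpha$ be a probability vector, and let $v\ne0$ satisfy $v^*\sum_i\alpha_iA_i=sv^*$.

(a) If $v^*\sum_i\alpha_iB_i=0$, then $\rho_0\ge e^{T\operatorname{Re}s}$.

(b) If $v^*B_i=0$ whenever $\alpha_i>0$, then $\rho_1\ge e^{T\operatorname{Re}s}$.

Moreover, if all $B_i$ are equal, then $\rho_0=\rho_1$.

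*Proof.* Take $\omega=0$ and a periodic signal with duty ratios $\alpha$ and period tending to zero. For a fixed policy of finite amplitude, the states are uniformly Lipschitz. Hence $\int_0^t(A_\sigma-\sum_i\alpha_iA_i)x\to0$ uniformly.

In (a) the inputs are uniformly bounded and Lipschitz, so $\int_0^tv^*B_\sigma u\to0$ uniformly. In (b) this integral is zero. In both cases $v^*x(T)\to e^{sT}v^*x_0$. Choosing $x_0$ to maximize $|v^*x_0|$ on the unit ball gives the two bounds.

If all $B_i$ are equal, replace an input of amplitude $U$ by its mean over $[t-\delta,t]$. The slew rate becomes at most $2U/\delta$, and by (2) the state changes by $O(\delta U)$. ∎

For instance, the boost converter in [1] has $B_1=B_2$, so regime (ii) is empty for it.

## 5. Illustrative Example

Let $T=1$, label the modes by $\sigma\in\{-1,0,1\}$, and consider

$$
\dot x_1=2\sigma^2x_1+\sigma u_1,\quad \dot x_2=\sigma^2x_2+\sigma x_3,\quad \dot x_3=u_2,\quad \dot x_4=(1-\sigma^2)u_2,\quad y=x+\nu\omega .
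$$

**Case 1 (all regimes occur).** For all sufficiently small $\nu>0$,

$$\rho_2<2<e\le\rho_1<4<e^2=\rho_0. \tag{7}$$

Proposition 1, with equal weights on the modes $\pm1$, gives $\rho_0\ge e^2$ and $\rho_1\ge e$. Zero input achieves $e^2$.

For the other bounds, apply zero on $[0,\nu]$ and let $\hat x(\nu)$ be the mean of $y$ there. Then propagate $\hat x$ by the plant equations. The error $x-\hat x$ is at most an absolute constant times $\sqrt\nu$, whatever the input.

The input $u_1=-2\sigma\hat x_1$ freezes $\hat x_1$. With $u_2=0$, the logarithmic growth rate of $|\hat x|$ is at most $(1+\sqrt2)/2<\ln4$. Hence $\rho_1<4$.

Now take $u_2=-\gamma\sigma^2w$, where $w=\hat x_3+\sigma\hat x_2$ and $\gamma>1$. In mode $0$ nothing moves. In the other modes, $\dot w=-(\gamma-1)w$ and $\dot{\hat x}_2=\sigma w$. So $(\hat x_2,\hat x_3)$ moves along a segment towards the line $w=0$, and $\max\{|\hat x_2|,|\hat x_3|\}$ grows by at most the factor $1+2/(\gamma-1)$ between switches. With $\gamma=\Gamma/h$, we obtain $|\hat x|\le(\sqrt2+O(1/\Gamma))|\hat x(\nu)|$ on $\Sigma(h,N_0)$. A large $\Gamma$ gives $\rho_2<2$.

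By Theorem 1, the least slew rate under dwell time has order $h^{-1}$ for $\rho=5$ and order $h^{-2}$ for $\rho=2$.

**Case 2 (both ends of (iii′) occur).** Fix $\rho=2$.

First delete mode $0$, which preserves (7). Average the last input of Case 1 over $[t-2\theta h,t-\theta h]$. Since $u_1$ has variation $O(1/h)$ and $|u_2|\lesssim\Gamma/h$, the primitives of $\sigma u_1$ and $u_2$ change by $O(\theta\Gamma)$. For small $\theta$, (2) shows that the bound $2$ is still achieved. Thus $R^*$ has order $h^{-2}$ for every $N_0$.

With mode $0$ present and $N_0\ge3$, we claim that $R^*$ has order $h^{-3}$. Suppose a policy achieves $2$ with slew rate $R=\varepsilon^3h^{-3}$. Take $x_0=(0,1,0,0)$ and $\omega=0$. Divide $[0,1]$ into equal periods of length $P\in[4h,8h]$. Nominally, let $\sigma=1$ on the first half of each period and $\sigma=-1$ on the second half.

Call a period *watched* if it is not the first and no visit to mode $0$ began in the previous period. In a watched period, at the first time that $u_2\ge\varepsilon/h$, overwrite $\sigma$ by a visit to mode $0$ of length $\delta=h^2/(2\varepsilon^2)$. For small $h$ we have $\delta<P$. Causality makes this an inductive definition of $\sigma$. Visits begin at least $P$ apart, so an interval of length $\ell$ contains at most $3+4\ell/P$ switches. Hence $\sigma\in\Sigma(h,3)$.

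During a visit, $u_2\ge\varepsilon/h-R\delta=\varepsilon/(2h)$. Each visit thus raises $x_4$ by at least $h/(4\varepsilon)$. The number of visits is therefore $n\le8\varepsilon/h$.

Call a watched period with no visit *quiet*. The other periods have total length at most $(2n+1)P\lesssim\varepsilon+h$. The quiet periods form at most $n+1$ runs. On each run, $u_2<\varepsilon/h$ and $|\int u_2|\le4$. Therefore

$$\int_{\rm quiet}|u_2|\le2\varepsilon/h+4(n+1)\lesssim\varepsilon/h+1 .$$

Finally,

$$e^{-1}x_2(1)=1+\int_0^1e^{-t}\big(\sigma x_3-(1-\sigma^2)x_2\big)\,dt .$$

On a quiet period $\sigma$ has mean zero, so that period contributes at most $P\int(|u_2|+2)$ in absolute value. Summing gives $x_2(1)\ge e-O(\varepsilon+h)$. For a small fixed $\varepsilon$ and all small $h$, this exceeds $2$, a contradiction. Theorem 1 supplies the matching upper bound.

## 6. Conclusions

On a finite horizon with noisy measurements, the least slew rate under dwell time $h$ is bounded, of order $h^{-1}$, or of order $h^{-2}$ whenever the state bound is feasible and noncritical. Average dwell time can raise the last order to $h^{-3}$. With fixed sensor and disturbance matrices, a delay as long as the dwell time removes the middle regime.

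The results do not cover the three critical bounds or the infinite horizon. The upper bounds start from nearly optimal policies and use stored data. They do not provide low-order controllers or a general algorithm for the thresholds.

## Appendix A. Proof of Theorem 1

### A.1. Lower bounds

Suppose a controller achieves $\rho$ with slew rate $R$ on $\Sigma(h,N_0)\supseteq\Sigma(h,1)$. By Lemma 4, its policy has an amplitude $U\ge1$ on $\Sigma(h,1)$ with $hU\lesssim h+h\sqrt R+h^2R$. Lemma 5 then gives

$$
\rho_0-\rho\le O(\sqrt h+hR),\qquad \rho_1-\rho\le O(\sqrt h+h\sqrt R). \tag{8}
$$

For the first inequality we used $\sqrt R\le1+R$. The second is trivial if $h\sqrt R>1$, and otherwise $h^2R\le h\sqrt R$. The lower bounds in (ii), (iii) and (iii′) follow from (8).

Part (iv) follows from the definition of $\rho_2$, since $\Sigma(h,1)$ grows as $h$ decreases.

For the upper bounds it suffices, by Lemma 1, to construct policies with the required lag.

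### A.2. Upper bounds in (i) and (ii)

For (i), take a policy with finite slew rate that achieves some $\rho'<\rho$ on $\Sigma$. Its amplitude is finite by Lemma 4. Apply Lemma 5(b) with a small fixed batch length $\theta$.

For (ii), take a policy with amplitude $U\ge1$ that achieves some $\rho'<\rho$ on $\Sigma$. Apply Lemma 5(a) with a small fixed batch length $b$. The resulting input $u^\circ$ still achieves a bound below $\rho$. On $\Sigma(h,N_0)$, with $h\le b$, its variation is at most

$$4U(T/b+N_0+T/h)\le L'/h,$$

where $L'$ does not depend on $h$. Put $\delta=\theta h$ and

$$\dot u(t)=\delta^{-1}\big(u^\circ(t-\delta)-u(t)\big),\qquad u(0)=0 .$$

This policy has lag $\delta$ and slew rate at most $4U/\delta$. Its input is the convolution of $u^\circ$ with a probability density on $[0,\infty)$ of mean $2\delta$. Hence $\|u-u^\circ\|_1\le2\theta L'$. By (2), a small $\theta$ achieves $\rho$.

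### A.3. Upper bounds in (iii) and (iii′)

Fix $\rho'\in(\rho_2,\rho)$ and $0<\varepsilon<1/8$. For $h\le1$, put $a=\varepsilon h$ and $b=\varepsilon ah$. Choose a policy $\Pi$ that achieves $\rho'$ on $\Sigma(b,1)$. By projection, we may suppose that its input always lies in $(\ker B_{\sigma(t)})^\perp$.

We have no bound on the size or speed of this input. We smooth it by playing it with random delays and taking the expectation. The final policy is deterministic.

*Step 1: shortened data.* Let $\sigma\in\Sigma(h,N_0)$ have mode intervals $[t_k,t_{k+1})$ of lengths $\ell_k$, for $0\le k\le m$. Then $m+1\lesssim1/h$.

Let $\xi_0,\xi_1,\dots$ be independent with density $p(r)=a^{-1}p_0(r/a)$. Here $p_0$ is a fixed smooth density supported in $[1,2]$. Put $\ell_k'=\max\{\ell_k-\xi_k,0\}$, with one exception: once some $\ell_j'$ lies in $(0,b)$, we *stop* and set all later $\ell_k'$ to zero. The probability of stopping is $O(b/(ah))=O(\varepsilon)$.

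Concatenate the pieces of $(\sigma,\eta)$ on $[t_k,t_k+\ell_k')$ to obtain $(\tilde\sigma,\tilde\eta)$ on $[0,T']$. Every nonempty piece except possibly the last has length at least $b$. Thus $\tilde\sigma\in\Sigma(b,1)$.

Before any retained instant, at most $2a(m+1)\lesssim\varepsilon$ time has been deleted. Lemmas 3 and 2 therefore apply. For $\tilde u=\lambda\Pi(\tilde\sigma,\tilde\eta/\lambda)$ and $\tilde z=z[\tilde\sigma,\tilde u]$, with a fixed $\lambda=1+O(\sqrt\varepsilon)$, they give

$$|f+\tilde z|\le\rho'+O(\sqrt\varepsilon)\quad\text{on }[0,T']. \tag{9}$$

Let $V_k(s)$ be the integral of $\tilde u$ over the first $s$ time units of piece $k$. Define it for all $s\le\ell_k$ by giving piece $k$ its full length $\ell_k$. By causality, this does not change its values for $s\le\ell_k'$. Set $V_k(s)=0$ for $s\le0$, and $V_k\equiv0$ if the stop occurred at an earlier piece. Then $V_k(s)$ depends only on $\xi_0,\dots,\xi_{k-1}$ and on the real data before $t_k+s$.

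Estimate (9) also holds for the data ending with this full piece. So $\tilde z$ is bounded along it, and hence so is $B_{\sigma(t_k)}V_k$. By the projection above,

$$|V_k|\lesssim1. \tag{10}$$

For data that come from no admissible pair, clip $V_k$ at this bound, so that the expectations below are always defined.

*Step 2: delayed play.* On $[t_k,t_{k+1})$, put $u^\xi(t)=V_k'(t-t_k-\xi_k)$. This input is idle at first, and then plays piece $k$ of $\tilde u$ during the last $\ell_k'$ time units of the interval.

Let $s(t)$ be the total playing time up to $t$, and put $\zeta(t)=\tilde z(s(t))$. While playing, $\dot\zeta=A_\sigma\zeta+B_\sigma u^\xi$. While idle, $\dot\zeta=0$ and $u^\xi=0$. By Gronwall's inequality, $|z[\sigma,u^\xi]-\zeta|$ is at most a constant times the total idle time. In particular, $z[\sigma,u^\xi]$ is always $O(1)$.

If there is no stop, the idle time is $O(\varepsilon)$ and $|f(t)-f(s(t))|\lesssim\sqrt\varepsilon$. Together with (9), this gives

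$$\mathbb E\,\big|f(t)+z[\sigma,u^\xi](t)\big|\le\rho'+O(\sqrt\varepsilon). \tag{11}$$

*Step 3: averaging.* For $t\le t_{k+1}+a$, define

$$\bar u_k(t)=\mathbb E\int V_k(t-t_k-r)\,p'(r)\,dr .$$

It vanishes for $t\le t_k+a$ and depends only on data before $t-a$. By (10),

$$|\bar u_k|\lesssim a^{-1},\qquad|\dot{\bar u}_k|\lesssim a^{-2}. \tag{12}$$

Let $\bar u=\bar u_k$ on $[t_k,t_{k+1})$. Since $V_k$ is independent of $\xi_k$,

$$\int_{t_k}^t\bar u_k=\mathbb E\,V_k(t-t_k-\xi_k).$$

Hence $\int_0^tB_\sigma\bar u=\mathbb E\int_0^tB_\sigma u^\xi$. Taking expectations in the integral equation for $z$ gives $z[\sigma,\bar u]=\mathbb E\,z[\sigma,u^\xi]$. By (11), $\bar u$ achieves $\rho'+O(\sqrt\varepsilon)$.

The input $\bar u$ still drops to zero at each switch. It remains to remove these jumps and create a lag.

*Step 4: any $N_0$.* Put $\delta=\varepsilon a^2$, and let $u(t)$ be the mean of $\bar u$ over $[t-2\delta,t-\delta]$. By (12), the variation of $\bar u$ is $O(a^{-2})$. Thus $\|u-\bar u\|_1\lesssim\varepsilon$. The lag is $\delta=\varepsilon^3h^2$, and the slew rate is $O(1/(a\delta))=O(\varepsilon^{-4}h^{-3})$. By (2), a small fixed $\varepsilon$ proves (iii′).

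*Step 5: $N_0=1$.* Here we let the old input run past the switch and then cancel the excess. Put $\delta=\varepsilon a$. Let $\chi$ equal $1$ on $(-\infty,\delta]$, equal $0$ on $[2\delta,\infty)$, and be affine in between. Let $q$ be the symmetric triangular probability density on $[2\delta,4\delta]$. Define

$$
u(t)=\sum_{k=0}^m\big[\chi(t-t_{k+1})\,\bar u_k(t)-\mu_k\,q(t-t_{k+1})\big],\qquad
\mu_k=\int_0^{2\delta}\chi(r)\,\bar u_k(t_{k+1}+r)\,dr .
$$

The first product is read as zero where $\chi=0$. A switch affects this formula only after time $\delta$, and $\eta$ enters with lag $a>\delta$. So the policy has lag $\delta=\varepsilon^2h$.

By (12), $|\mu_k|\lesssim\varepsilon$. Each summand is therefore Lipschitz with constant $O(1/(a\delta))=O(\varepsilon^{-3}h^{-2})$. Since $4\delta<a$, the supports of the summands are disjoint, and $u$ has the same slew bound.

The difference $u-\bar u$ is supported on the intervals $[t_{k+1},t_{k+1}+4\delta]$. On each of them it has $L^1$ norm $O(\varepsilon)$, and it has integral zero unless the interval is cut off by $T$. The dwell time makes $\sigma$ constant on each such interval. Hence the errors do not accumulate, and $|\int_0^tB_\sigma(u-\bar u)|\lesssim\varepsilon$ for all $t$. By (2), a small fixed $\varepsilon$ proves (iii). ∎

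## Appendix B. Proof of Theorem 2

Let $\mathcal K$ have delay $\tau\ge h$ and achieve $\rho\le\bar\rho$ on $\Sigma(h,1)$ with amplitude $U\ge1$. We prove that

$$\rho_0\le\rho+O(\varepsilon),\qquad\varepsilon=h^{1/3}+hU. \tag{13}$$

Part (a) follows from (13) and Lemma 4. In part (b), the lower bound follows by letting $h\to0$ in (13). The upper bound follows from Theorem 1(i) and Lemma 4.

We may assume that $\varepsilon$ is small, since (13) is otherwise trivial.

*Step 1: a randomly switched copy.* Fix $\sigma\in\Sigma$ and an admissible pair. Beyond $T$, extend $\sigma$ by its last value and all inputs by zero. Let $W_k=[kh,(k+1)h)$. Put $j_0=1$. For $k\ge1$, put $j_k=\sigma(r_k)$, where the $r_k$ are independent and uniform on $W_k$. Let $\tilde\sigma=j_k$ on $W_k$, so that $\tilde\sigma\in\Sigma(h,1)$.

For a constant $\lambda\in[1,2]$ fixed in Step 3, define window by window

$$
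\tilde y(t)=\eta(t-h)+C\tilde z(kh)\quad(t\in W_k),\qquad
\tilde u=\lambda\mathcal K(\tilde\sigma,\tilde y/\lambda),\qquad\tilde z=z[\tilde\sigma,\tilde u].
$$

Stop at the first time $t^*$ at which one of two things happens: the integral of $|\tilde u|$ over the current window reaches $3hU$, or $|\tilde z|>2\bar\rho+1$ at a grid point. After stopping, set $\tilde u=0$. If there is no stop, put $t^*=T$.

In every outcome, $\tilde z$ is $O(1)$ and varies by $O(hU)$ on each window. Because $\tau\ge h$, both $\tilde z(kh)$ and the input $\tilde u$ on $W_k$ depend only on $j_0,\dots,j_{k-1}$ and on $\eta$ before $kh$. In particular, they are independent of $j_k$.

*Step 2: the real input.* On $W_k$, apply

$$u=h^{-1}\,\mathbb E\int_{W_k}\tilde u .$$

This defines a policy with amplitude $3U$. On every full window with $k\ge1$, independence gives

$$
\mathbb E\int_{W_k}B_{j_k}\tilde u=\int_{W_k}B_\sigma u,\qquad
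\mathbb E\int_{W_k}A_{j_k}\tilde z=\int_{W_k}A_\sigma\,\mathbb E\tilde z+O(h^2U).
$$

The first window and a partial window contribute $O(hU)$. By Gronwall's inequality,

$$|z[\sigma,u]-\mathbb E\tilde z|\lesssim hU. \tag{14}$$

*Step 3: consistency of the copy.* Put $\tilde\eta=\tilde y-C\tilde z$. Test (3) for $(\tilde\sigma,\tilde\eta)$ with witness $f$ and the admissible pair $(x_0,\omega(\cdot-h))$.

Since $\tilde\eta=\eta(\cdot-h)+O(hU)$, the output residual has $L^2$ norm $O(\sqrt h+hU)$. The state residual is

$$\int_0^t(A_\sigma-A_{\tilde\sigma})f+D\int_{t-h}^t\omega .$$

Up to $O(\sqrt h)$, it is a partial sum of the vectors

$$X_k=\Big(\int_{W_k}(A_\sigma-A_{j_k})\Big)f(kh),\qquad k\ge1.$$

These are independent, have mean zero and are $O(h)$. By Kolmogorov's maximal inequality, all partial sums are at most $h^{1/3}$ in norm, except on an event of probability $O(h^{1/3})$.

Outside that event, $(\tilde\sigma,\tilde\eta)$ is $O(\varepsilon)$-consistent, with a constant that does not depend on $\lambda$. Choose $\lambda$ accordingly, as in Lemma 2.

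On $[0,t^*]$, the function $\tilde u/\lambda$ solves the loop equation for $(\tilde\sigma,\tilde\eta/\lambda)$. By uniqueness, it is the input of the policy induced by $\mathcal K$. Outside the exceptional event, Lemma 2 therefore gives

$$|\tilde u|\le2U,\qquad|f+\tilde z|\le\rho+O(\varepsilon)\quad\text{on }[0,t^*].$$

For small $\varepsilon$ these bounds exclude both stopping conditions, so they hold on $[0,T]$. On the exceptional event, $\tilde z$ is still $O(1)$. By (14), the policy $u$ achieves $\rho+O(\varepsilon)$ on $\Sigma$.

*Step 4: smoothing.* The variation of $u$ is at most $6U(1+T/h)$, whatever $\sigma$ is. Averaging $u$ over $[t-\delta,t]$ gives a policy with finite slew rate. By (2), the resulting change in the state tends to zero uniformly as $\delta\to0$. This proves (13). ∎
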